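# String Stability as a Barrier Condition: Safe and String Stable Filters for Connected Cruise Control with Lag and Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safety filter lets a connected automated vehicle run any cruise controller without violating a safe time headway, but it promises nothing about string stability once it intervenes. We show that string stability can be enforced in the same way as safety. The vehicle starts in uniform flow and has a known first-order lag and a known input delay shorter than its time headway. For every causal, plant stable controller, $L_2$ string stability against all motions of the preceding vehicle within the speed limits is *equivalent* to the nonnegativity of one explicit integral that can be computed on board. If the input is unconstrained and the standstill margin covers the delay, this barrier is compatible with safety behind a vehicle with bounded braking. We obtain an explicit filter that makes any desired controller safe, plant stable and string stable at all amplitudes, for any lag, and optionally in all $L_p$ norms at once. On finite horizons, the family of these filters is least restrictive up to arbitrarily small tolerances. If lag plus delay is less than the time headway and an explicit margin condition holds, a version of the filter also respects input limits, and its guarantees extend to chains of any length.

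## I. Introduction

A connected automated vehicle (CAV) should keep a safe distance, and it should not amplify the speed fluctuations of the traffic ahead. The second requirement, string stability, is usually met by tuning a controller such as connected cruise control (CCC) in the frequency domain [2]. The first is increasingly met by a safety filter, which overrides the tuned controller when needed. Such filters are built from control barrier functions (CBFs) [3]–[5] or fail-safe maneuvers [6], and they can account for input delay [7], [8].

Chen, Orosz and Molnar [1] studied both requirements for a CAV with response lag. They observed that the gains they could certify as safe are mostly string stable too, but that these gains form a small set which vanishes as the lag grows. They therefore applied a safety filter to a string stable CCC law, leaving input constraints and the nonlinear dynamics of the filtered system open. This raises a basic question: *can a filter guarantee string stability as well as safety?* Frequency-domain analysis stops applying when the filter acts, and safety filters can make even stable planar linear systems oscillate or diverge [9].

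The strongest nonlinear guarantees that we know of concern specially designed controllers. The laws in [10], [11] achieve collision avoidance and $L_p$ string stability, and [11] handles lag by using the acceleration of the preceding vehicle. The funnel controller in [12] handles input limits and model uncertainty, with a string stability bound that has an additive offset on each link. String stability has also been imposed through sufficient constraints in receding horizon control [13]. These results do not identify which motions string stability permits, and that is what a minimally invasive filter must know.

This paper makes the following contributions, for a vehicle with known lag and delay that starts in uniform flow.

- For delays below the time headway, we prove that string stability with respect to the preceding vehicle is equivalent to an explicit barrier condition. The barrier is the same for all causal, plant stable controllers (Theorem 1).
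- For unconstrained input and a sufficient standstill margin, we construct a filter that enforces safety, speed limits, plant stability and string stability for any desired controller (Theorem 2).
- We show that, up to small tolerances, this family of filters passes every finite motion that is compatible with each requirement separately. Without delay, it also leaves strictly string stable CCC unchanged under small fluctuations (Theorem 3).
- When lag plus delay is below the time headway, we add input limits under a larger margin (Theorem 4). We derive guarantees for CAV chains, and a sufficient condition for head-to-tail string stability behind linear human drivers (Corollaries 1 and 2).

Several ingredients are borrowed. Storage functions go back to Willems [14]. Monitoring an energy balance at run time is the idea behind passivity observers [15] and energy tanks, which have been combined with CBFs [16]. We also use Newell's time shift [17], high-order barriers [18], and a family of convex functions like Kružkov's entropies [19]. What is new is that one explicit balance is *necessary* for every controller, and that it can be enforced together with safety.

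Section II sets up the model, and Section III characterizes string stability. Section IV recalls two facts on barriers. Section V presents the filter, and Section VI concludes. The proofs are in the Appendix.

## II. Connected Cruise Control

The CAV has speed $v_0$ and follows a vehicle with speed $v_1$ and acceleration $a_1$ at distance $D$. We take the model of [1], with lag $\xi>0$, and add an input delay $\sigma\ge0$:

$$
\dot D=v_1-v_0,\qquad \dot v_0=a_0,\qquad \xi\dot a_0(t)=u(t-\sigma)-a_0(t). \tag{1}
$$

The CAV may also receive the speeds $v_k$, $k\in\Phi$, of finitely many vehicles farther ahead.

Let $I=[0,v_{\max}]$ and $x_+=\max\{x,0\}$. The desired distance at speed $c$ is $D_{\rm st}+Tc$, where $T=1/\kappa$ is the time headway. For $0\le r<T$, define the range policy

$$
V_r(y)=\min\Big\{\frac{(y-D_{\rm st})_+}{T-r},\,v_{\max}\Big\}. \tag{2}
$$

A typical desired input is the CCC law

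$$
u_{\rm d}=A\big(V_0(D)-v_0\big)+\sum_{k\in\{1\}\cup\Phi}B_k(v_k-v_0). \tag{3}
$$

The safety requirement is the time headway criterion

$$
D-D_{\rm sf}\ge T_{\rm sf}\,v_0,\qquad 0<T_{\rm sf}\le T. \tag{4}
$$

We call $\Delta=D_{\rm st}-D_{\rm sf}$ the standstill margin. The constant $b>0$ is the braking limit of the preceding vehicle.

Throughout, the flow is uniform for $t\le0$: all speeds equal some $v^*\in(0,v_{\max})$, $D=D_{\rm st}+Tv^*$ and $u=0$. A *traffic motion* is a collection of Lipschitz speeds $v_k$, $k\in\{1\}\cup\Phi$, with values in $I$. No bound on the Lipschitz constants is imposed. A *controller* is any causal rule that assigns a locally bounded measurable input to each traffic motion. It may be nonlinear and have memory. A *cost* is a convex function $\varphi:\mathbb R\to[0,\infty)$ with $\varphi(v^*)=0$.

**Definition 1.** A controller is

- *safe* if (4) holds at all times, for every traffic motion with $a_1\ge-b$;
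- *plant stable* if $v_0$ is bounded uniformly over all traffic motions, and $(D,v_0)\to(D_{\rm st}+Tc,c)$ whenever all $v_k$ eventually equal a constant $c\in(0,v_{\max})$;
- *$\varphi$-string stable* if, for every traffic motion and every $t\ge0$,

$$
\int_0^t\varphi(v_0)\le\int_0^t\varphi(v_1). \tag{5}
$$

The cost $|x-v^*|^p$ gives $L_p$ string stability, cf. [20]. We write $\|\cdot\|_t$ for the $L_2[0,t]$ norm.

Past inputs determine the CAV's motion up to time $t+\sigma$. Hence the predicted states

$$
v(t)=v_0(t+\sigma),\qquad a(t)=a_0(t+\sigma),\qquad d(t)=D(t)-\int_t^{t+\sigma}v_0
$$

are known at time $t$. They satisfy

$$
\dot d=v_1-v,\qquad \dot v=a,\qquad \xi\dot a=u-a. \tag{6}
$$

## III. Stability Analysis

For $\sigma=0$ and $\Phi=\emptyset$, the linearization of (1), (3) attenuates the frequency $\omega>0$ exactly when

$$
P(\omega)=A(A+2B-2\kappa)+\big(1-2\xi(A+B)\big)\omega^2+\xi^2\omega^4>0, \tag{7}
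$$

where $B=B_1$. We now give a test that applies to all controllers and all amplitudes.

For a continuously differentiable cost, let $R_\varphi(x,z)=\varphi(x)-\varphi(z)-\varphi'(z)(x-z)$, and define

$$
W_\varphi(t)=\int_0^t\Big[R_\varphi\big(v_1,V_\sigma(d)\big)-R_\varphi\big(v,V_\sigma(d)\big)\Big]. \tag{8}
$$

**Theorem 1.** *Let $\sigma<T$, and let $\varphi$ be a continuously differentiable cost. A plant stable controller is $\varphi$-string stable if and only if $W_\varphi(t)\ge0$ for every traffic motion and every $t\ge0$. In particular, it is $L_2$ string stable if and only if it always maintains*

$$
W(t)=\int_0^t\Big[\big(v_1-V_\sigma(d)\big)^2-\big(v-V_\sigma(d)\big)^2\Big]\ge0. \tag{9}
$$

*If $\sigma>T$, no plant stable controller is $L_2$ string stable.*

The proof is in Appendix A.

**Remark 1.** Condition (9) is a budget. The CAV earns credit when the preceding vehicle deviates from the speed prescribed by the range policy, and it spends credit when it deviates itself. If $W$ ever becomes negative, the preceding vehicle can force a violation of (5), whatever the plant stable controller does next. The formula involves neither the controller, nor the lag, nor $v^*$.

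## IV. Background on Control Barrier Functions

We use two elementary facts that underlie CBFs [3] and their high-order versions [18].

First, let $h$ be absolutely continuous with $h(0)\ge0$. If $\dot h\ge0$ almost everywhere on $\{h<0\}$, then $h\ge0$ for all $t\ge0$. This applies whenever $\dot h\ge-\alpha h_+$.

Second, let $\mu>0$ and $L=(1+\mu\,\mathrm d/\mathrm dt)^2$. If $f$ has a locally Lipschitz derivative and is constant in the distant past, then

$$
f=\rho*(Lf),\qquad \rho(t)=\mu^{-2}\,t_+e^{-t/\mu}. \tag{10}
$$

Since $\rho$ is a probability density, $f$ is an average of past values of $Lf$.

## V. Safe and String Stable Connected Cruise Control

### A. Filter Design

Because of the lag, the input does not appear in $\dot W$. We therefore impose the barriers on a virtual vehicle whose speed can be set directly. Choose $\mu>0$, put $\tau=\sigma+2\mu$ and $T'=T-\tau$, and define

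$$
q=v+2\mu a+\frac{\mu^2}{\xi}(u-a),\qquad y=d-2\mu v-\mu^2a. \tag{11}
$$

Then $q=Lv$ and $\dot y=v_1-q$, and choosing $q$ is the same as choosing $u$. Let

$$
z=V_\tau(y),\qquad e_0=q-z,\qquad e_1=v_1-z .
$$

A vehicle with speed $x$ and braking limit $b$ travels at least $\psi_r(x)=\int_0^r(x-bs)_+\,\mathrm ds$ in time $r$. The barriers for safety and string stability are

$$
Q=y+\psi_\tau(v_1)-b\mu^2-D_{\rm sf},\qquad H(t)=\delta+\int_0^t\big(\theta^2e_1^2-e_0^2+\beta\big). \tag{12}
$$

Here $\theta\in[0,1)$ is a parameter, $\delta\ge0$ is an initial credit, and $\beta(t)\ge0$ is a locally bounded allowance. The basic choice is $\delta=0$ and $\beta=0$. A positive allowance lets the CAV react to connected vehicles before the preceding vehicle moves.

With a gain $\alpha>0$, the constraints are

$$
0\le q\le v_{\max},\qquad T_{\rm sf}\,q\le Q_+,\qquad e_0^2\le\theta^2e_1^2+\beta+\alpha H. \tag{13}
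$$

The filter applies the input closest to $u_{\rm d}$ that satisfies them. Let $q_{\rm d}$ be the value of (11) at $u=u_{\rm d}$, and let $E=(\theta^2e_1^2+\beta+\alpha H)^{1/2}$. In closed form,

$$
\begin{aligned}
q&=\min\big\{\max\{q_{\rm d},\,0,\,z-E\},\ v_{\max},\ Q_+/T_{\rm sf},\ z+E\big\},\\
u&=a+\frac{\xi}{\mu^2}\,(q-v-2\mu a).
\end{aligned} \tag{14}
$$

The acceleration of the preceding vehicle is not needed.

To enforce all costs at once, we add one barrier for each speed level $c\in I$. With $y_c=D_{\rm st}+T'c$, let

$$
H_c(t)=\delta+\int_0^t\big[(v_1-c)_+-(q-c)_+\big]-\big(y(t)-y_c\big)_++\big(y(0)-y_c\big)_+ . \tag{15}
$$

The corresponding optional constraint is again an interval for $q$:

$$
\max_{c\in[0,z]}\big(\min\{c,v_1\}-\alpha H_c\big)\le q\le\min_{c\in[z,v_{\max}]}\big(\max\{c,v_1\}+\alpha H_c\big). \tag{16}
$$

To ensure that solutions exist, we assume that $u_{\rm d}(t)$ is measurable in $t$ and depends continuously on the history of $(d,v,a)$. Nothing else is assumed about it.

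**Theorem 2.** *Let the lag $\xi>0$ be arbitrary, let the input be unconstrained, and suppose that*

$$
\tau<T,\qquad \Delta\ge b\big(\tau^2/2+\mu^2\big),\qquad \tau/T\le\theta<1. \tag{17}
$$

*For every traffic motion and every desired input, the filter is feasible, with or without (16), and the closed loop has a solution on $[0,\infty)$. Every solution has the following properties.*

1. *The speed $v_0$ stays in $I$. If $a_1\ge-b$, then (4) holds at all times.*
2. *For all $t\ge0$,*
$$
\|v_0-v^*\|_t^2+(1-\theta^2)\|e_1\|_t^2\le\|v_1-v^*\|_t^2+\delta+\int_0^t\beta. \tag{18}
$$
3. *If $\beta$ is integrable and $v_1$ eventually equals $c\in(0,v_{\max})$, then $(D,v_0)\to(D_{\rm st}+Tc,c)$.*
4. *If (16) is imposed, then (5) holds for every cost $\varphi$, up to the additive constant $\delta\,[\varphi'(v_{\max}^-)-\varphi'(0^+)]$.*

Thus, for $\delta=0$ and $\beta=0$, the filtered vehicle is safe, plant stable and $L_2$ string stable. With (16), it is $L_p$ string stable for all $1\le p\le\infty$.

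**Remark 2.** Parameters satisfying (17) exist whenever $\sigma<T$ and $\Delta>b\sigma^2/2$. Apart from equality, neither condition can be dropped in general. Theorem 1 excludes $\sigma>T$. If $T_{\rm sf}=T$ and $v^*\ge b\sigma$, full braking of the preceding vehicle uses up $b\sigma^2/2$ of the margin before any input takes effect.

### B. Least Restrictiveness

Next we show that the guarantees do not come from unnecessary interventions.

**Theorem 3.** *Let $\sigma<T$ and $\Delta>b\sigma^2/2$.*

*(a) Fix $\delta>0$, $\beta=0$, a traffic motion with $a_1\ge-b$, and an input $u_{\rm d}$ on $[0,t_{\rm f}]$ under which $0<v<v_{\max}$. Suppose that $u_{\rm d}$ is the response of a controller that is safe for some standstill distance larger than $D_{\rm sf}$. Suppose that it is also the response of a possibly different controller that is plant stable and $L_2$ string stable. Then there are $\mu,\theta,\alpha$ satisfying (17) for which $u_{\rm d}$ obeys (13) on $[0,t_{\rm f}]$. If the second controller is string stable for every cost, they can be chosen so that $u_{\rm d}$ also obeys (16).*

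*(b) Let $\sigma=0$, and consider CCC (3) with $A>0$. Suppose that (7) holds for all $\omega\ge0$, with $B=B_1+\sum_{k\in\Phi}B_k$. Let $\delta\ge0$ and $\beta=\nu\sum_{k\in\Phi}(v_k-v_1)^2$. For every sufficiently small $\mu$, there are $\theta,\alpha,\nu,\varepsilon>0$ satisfying (17) such that the unfiltered CCC has two properties:*

- *For every traffic motion, it obeys the last constraint in (13) until $V_0(D)$ or $V_\tau(y)$ first saturates.*
- *If $|v_k-v^*|\le\varepsilon$ for all $k$ and all times, it obeys all of (13) forever.*

Part (a) says that safety and string stability with respect to the preceding vehicle do not conflict when the input is unconstrained. If a motion can be continued safely by one controller and string stably by another, the filter passes it. By Theorem 2, the filter then continues it with both properties, up to the arbitrarily small $\delta$.

Part (b) holds with a single tuning over an infinite horizon. Any head-to-tail attenuation that CCC provides for small fluctuations is therefore retained. For example, the gains $(A,B_1,B_2)=(0.6,0.53,0.5)$ are unsafe in [1] for $\xi=0.2$ and $\kappa=0.6$, in SI units. They give $P(\omega)=0.876+0.348\omega^2+0.04\omega^4>0$, so part (b) applies.

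### C. Input Limits and Vehicle Chains

Let $J=[-b,a_{\max}]$ with $a_{\max}>0$. We now require $u\in J$ whenever $a_1\in J$, so the CAV has no more authority than the vehicle it follows. Put $\zeta=(z-v)/\mu-a$ and $g=-(1/T'+1/\mu)/\mu$, and define

$$
\begin{aligned}
\ell_0&=(y-D_{\rm st})/T', & g_0&=-1/T',\\
\ell_1&=e_1/T', & g_1&=1/T'^2,\\
\ell_2&=\zeta+\tfrac{\xi}{\mu}(\ell_1-\zeta), & g_2&=g+\tfrac{\xi}{\mu}(g_1-g),\\
\ell_3&=a+\tfrac{\xi}{\mu}(\zeta-a), & g_3&=\mu^{-2}+\tfrac{\xi}{\mu}(g-\mu^{-2}).
\end{aligned}
$$

With $J_0=I$ and $J_1=J_2=J_3=J$, we add the interval constraints

$$
\ell_j+\frac{g_j}{\alpha}e_0\in J_j\quad(j=0,\dots,3),\qquad \ell_3+\frac{\xi}{\mu^2}e_0\in J. \tag{19}
$$

**Theorem 4.** *Suppose that $a_1\in J$, $0\le\theta<1$, and*

$$
\xi+\tau\le T,\qquad \Delta\ge b\big(\tau T-\tau^2/2+\mu^2\big). \tag{20}
$$

*For every desired input, the filter with constraints (13), (19), and optionally (16), has a feasible solution on $[0,\infty)$. Every solution satisfies $u,a_0\in J$ and properties 1–4 of Theorem 2. In the small-fluctuation case of Theorem 3(b), the unfiltered CCC also obeys (19) if $\varepsilon$ is small enough.*

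**Remark 3.** A suitable $\mu$ exists if $\xi+\sigma<T$ and $\Delta>b\sigma(T-\sigma/2)$. The parameters of [1] are $T=5/3$ s, $\Delta=4$ m, $b=7$ m/s² and $\sigma=0$. With $\mu=0.15$ s, condition (20) holds for every lag up to $1.36$ s. Under input limits, we do not claim an analogue of Theorem 3(a).

Since $v_0\in I$ and $a_0\in J$, a filtered vehicle is an admissible predecessor for the next one.

**Corollary 1.** *Let CAV $i$ follow vehicle $i+1$ for $i=0,\dots,N-1$, where the head vehicle has $v_N\in I$ and $a_N\in J$. Let each CAV use the filter of Theorem 4 with $\delta=0$, its own desired controller, and its own parameters satisfying (20). Then, along every solution, all CAVs satisfy (4) and the speed and input limits. Moreover:*

*(a) If all CAVs impose (16), then $\|v_i-v^*\|_{L_p[0,t]}\le\|v_N-v^*\|_{L_p[0,t]}$ for all $i$, $t$ and $1\le p\le\infty$.*

*(b) Without (16), this bound holds for $p=2$ if the allowances are $\beta_i=\sum_{i<j<N}\lambda_{ij}(1-\theta_j^2)e_{1,j}^2$, where $\lambda_{ij}\ge0$, $\sum_i\lambda_{ij}\le1$, and $e_{1,j}$ is the signal $e_1$ of CAV $j$.*

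In part (b), connectivity passes unused credit down the chain, so that followers can anticipate without losing head-to-tail string stability.

Behind human drivers, a head-to-tail guarantee needs an assumption on those drivers, since one of them could stop while the head vehicle cruises. For the linear driver models used in [1], [2], we have the following result.

**Corollary 2.** *Use the filter of Theorem 4 with $\delta=0$ and $\beta=0$. Suppose that $v_1\in I$, $a_1\in J$, and $v_1-v^*=\Gamma\,(v_k-v^*)$ for a stable transfer function $\Gamma$ and a head vehicle with $v_k-v^*\in L_2$. If*

$$
|\Gamma(\mathrm j\omega)|^2\Big(1-\frac{1-\theta}{1+\theta}\cdot\frac{T'^2\omega^2}{1+T'^2\omega^2}\Big)\le1\quad\text{for all }\omega, \tag{21}
$$

*then $\|v_0-v^*\|_{L_2}\le\|v_k-v^*\|_{L_2}$, for every desired controller.*

## VI. Conclusions

For plant stable controllers and delays below the time headway, string stability with respect to the preceding vehicle is equivalent to an explicit barrier condition. It can therefore be enforced at run time together with safety, at all amplitudes and for any desired controller, under the stated margin conditions. The results assume an exact vehicle model and a start in uniform flow. Robustness to model error remains open. So do the least restrictive filter under input limits and an exact head-to-tail condition in mixed traffic.

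## Appendix

### A. Proof of Theorem 1

We begin with an identity. Let $0\le r<T$, $\dot y=v_1-q$, $y(0)=D_{\rm st}+(T-r)v^*$ and $z=V_r(y)$. Define

$$
S(y)=\int_{y(0)}^y\varphi'\big(V_r(s)\big)\,\mathrm ds .
$$

The integrand is nondecreasing and vanishes at $y(0)$, so $S$ is convex and nonnegative. Since $\dot S=\varphi'(z)(v_1-q)$,

$$
\int_0^t\big[\varphi(v_1)-\varphi(q)\big]=S\big(y(t)\big)+\int_0^t\big[R_\varphi(v_1,z)-R_\varphi(q,z)\big]. \tag{22}
$$

In this proof we take $(r,y,q)=(\sigma,d,v)$, so the last integral is $W_\varphi(t)$. As $v_0=v^*$ on $[0,\sigma]$, we also have

$$
\int_0^t\varphi(v)=\int_0^{t+\sigma}\varphi(v_0)\ge\int_0^t\varphi(v_0). \tag{23}
$$

*Sufficiency* follows from (22), (23) and $S\ge0$.

*Necessity.* Suppose that $W_\varphi(t_0)<0$ for some traffic motion. By causality, changing the motion after $t_0$ does not affect $d$, $v$ or $W_\varphi$ on $[0,t_0]$.

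A *move to $c$* ramps all speeds $v_k$ linearly to $c\in(0,v_{\max})$ and then holds them there. Since $v$ is uniformly bounded, a short ramp changes $d$ and $W_\varphi$ arbitrarily little. During a hold that starts at $t'$, convexity gives

$$
\varphi(c)-\varphi(v)\le\varphi'(c)\,\dot d,\qquad S(d(t))-S(d(t'))\ge\varphi'\big(V_\sigma(d(t'))\big)\big(d(t)-d(t')\big).
$$

Hence, by (22),

$$
W_\varphi(t)-W_\varphi(t')\le\big[\varphi'(c)-\varphi'\big(V_\sigma(d(t'))\big)\big]\big(d(t)-d(t')\big). \tag{24}
$$

By plant stability, a long hold brings $d$ arbitrarily close to $D_{\rm st}+(T-\sigma)c$.

Put $d_0=d(t_0)$ and $c_0=V_\sigma(d_0)$. For $j=1,\dots,N$, put

$$
c_j=c_0+\tfrac jN(v^*-c_0)\in(0,v_{\max}),\qquad d_j=D_{\rm st}+(T-\sigma)c_j .
$$

Move to $c_1,\dots,c_N=v^*$ in turn, and hold the last speed forever. With short enough ramps and long enough holds, (24) yields

$$
\limsup_{t\to\infty}W_\varphi(t)\le W_\varphi(t_0)+\frac1N+\sum_{j=1}^N\big[\varphi'(c_j)-\varphi'(c_{j-1})\big](d_j-d_{j-1}).
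$$

The first term of the sum tends to zero as $N\to\infty$, because $\varphi'$ is continuous and $d_1-d_0$ is bounded. As $\varphi'$ is monotone, the other terms total at most $(T-\sigma)v_{\max}|\varphi'(c_0)|/N$. So the upper limit is negative for large $N$.

During the last hold, $S(d(t))\to0$. By (22), $\int_0^t\varphi(v_1)<\int_0^t\varphi(v)$ for large $t$. Since $\varphi(v_1)=0$ on $[t,t+\sigma]$, the equality in (23) shows that (5) fails at time $t+\sigma$.

*The case $\sigma>T$.* Take $\varphi=(x-v^*)^2$. Starting at time zero, move to some $c\ne v^*$ and then back to $v^*$. The first hold adds at most $\varphi'(c)$ times the change of $d$ to $\int[\varphi(v_1)-\varphi(v)]$. This bound can be made arbitrarily close to $2(T-\sigma)(c-v^*)^2<0$. The ramps add arbitrarily little, and the second hold adds a nonpositive amount. So (5) fails as before. ∎

### B. Proof of Theorem 2

*Feasibility.* Suppose that $H\ge0$ and all $H_c\ge0$, and consider

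$$
q_{\rm b}=z-\frac\tau T(z-v_1)_+ .
$$

This value lies between $z$ and $v_1$, so it belongs to $I$ and satisfies (16). It satisfies the last constraint in (13) because $\tau/T\le\theta$.

It remains to check the second constraint. If $y<D_{\rm st}$, then $q_{\rm b}=z=0$, and the constraint holds. Otherwise $y\ge D_{\rm st}+T'z$. Using $\psi_\tau(x)\ge\tau x-b\tau^2/2$, we get

$$
Q\ge\Delta-b\big(\tau^2/2+\mu^2\big)+T'z+\tau v_1 . \tag{25}
$$

By (17), $Q\ge T'z+\tau v_1\ge Tq_{\rm b}\ge T_{\rm sf}\,q_{\rm b}$.

*Existence.* Replace $H$ and $H_c$ in the constraints by their positive parts. The admissible interval is then nonempty at every state, and its endpoints are continuous in the state.

Take continuous trial trajectories of $d,v,a,H$ and of the integrals in (15), the latter with values in $C(I)$. Compute $z$ and the filtered $q$ from them. Then generate new trajectories from $v=\rho*q$, $a=\dot v$, $\dot d=v_1-v$, (12) and (15), with $q=v^*$ for $t<0$. By dominated convergence, this map is continuous for locally uniform convergence. Since $q,z\in I$, its image is locally bounded and locally equi-Lipschitz in $(t,c)$. The Schauder–Tychonoff theorem gives a fixed point, which is a solution on $[0,\infty)$.

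Along any solution, $\dot H\ge-\alpha H_+$, so $H\ge0$. For almost every $t$,

$$
\dot H_c=\begin{cases}(v_1-c)_+-(q-c)_+, & y<y_c,\\ (c-v_1)_+-(c-q)_+, & y>y_c,\\ 0,& y=y_c .\end{cases}
$$

The last case uses that $q=v_1$ almost everywhere on $\{y=y_c\}$. In the first case $c\ge z$, and in the second $c\le z$. So (16) gives $\dot H_c\ge-\alpha(H_c)_+$, and $H_c\ge0$. The positive parts can therefore be removed.

*Property 1.* As $v=\rho*q$ and $q\in I$, we have $v\in I$.

Now let $a_1\ge-b$. Since $0\le\psi_\tau'(x)\le x/b$ on $I$,

$$
\dot Q=v_1-q+\psi_\tau'(v_1)a_1\ge-q\ge-Q_+/T_{\rm sf}.
$$

For $t\le0$, (25) gives $Q\ge Tv^*$. Hence $Q\ge0$ and $T_{\rm sf}\,q\le Q$ on the whole real line.

Define $f(t)=D(t+\sigma)-D_{\rm sf}-T_{\rm sf}\,v(t)$. Using $D(t+\sigma)=d(t)+\int_t^{t+\sigma}v_1$, we compute

$$
Lf=y+\int_t^{t+\sigma}v_1+2\mu v_1(t+\sigma)+\mu^2a_1(t+\sigma)-D_{\rm sf}-T_{\rm sf}\,q .
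$$

Because $v_1(t+s)\ge(v_1(t)-bs)_+$, the second and third terms sum to at least $\psi_\tau(v_1(t))$. Thus $Lf\ge Q-T_{\rm sf}\,q\ge0$. By (10), $f\ge0$, which is (4).

*Property 2.* Jensen's inequality gives $\varphi(v)\le\rho*\varphi(q)$ for every cost. Integrating and using (23),

$$
\int_0^t\varphi(v_0)\le\int_0^t\varphi(q). \tag{26}
$$

Identity (22), with $r=\tau$ and the quadratic cost, gives

$$
\|v_1-v^*\|_t^2-\|q-v^*\|_t^2\ge\|e_1\|_t^2-\|e_0\|_t^2 .
$$

Combining this with (26) and $H\ge0$ proves (18).

*Property 3.* Let $U(y)=2\int_{y_c}^y(V_\tau(s)-c)\,\mathrm ds\ge0$. Once $v_1=c$,

$$
\frac{\mathrm d}{\mathrm dt}(U+H)=-(1-\theta^2)e_1^2-(q-c)^2+\beta .
$$

So $e_1$ and $q-c$ are square integrable on $[0,\infty)$. As $e_1$ is Lipschitz, it tends to zero. Since $c$ is interior to $I$, this forces $y\to y_c$. The kernels $\rho$ and $\dot\rho$ are bounded and decay exponentially, so $v\to c$ and $a\to0$. By (11), $d\to D_{\rm st}+(T-\sigma)c$, and hence $D\to D_{\rm st}+Tc$.

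*Property 4.* For $c\ge v^*$, the inequality $H_c\ge0$ gives $\int_0^t(q-c)_+\le\int_0^t(v_1-c)_++\delta$. For $c\le v^*$, the identities $x_+=x+(-x)_+$ and $\dot y=v_1-q$ turn (15) into

$$
H_c=\delta+\int_0^t\big[(c-v_1)_+-(c-q)_+\big]-(y_c-y)_+ .
$$

This gives the same bound for $(c-x)_+$. On $I$, every cost is a nonnegative mixture of these two kinds of functions, with total weight $\varphi'(v_{\max}^-)-\varphi'(0^+)$. Integrating over the mixture and applying (26) completes the proof. ∎

### C. Proof of Theorem 3

*(a)* Let the first controller be safe for the standstill distance $D_{\rm sf}+\eta$, with $\eta>0$. From any time $t\le t_{\rm f}$, the preceding vehicle may brake fully until it stops. This does not change $v_0$ on $[0,t+\sigma]$. Safety at time $t+\sigma$ therefore requires

$$
T_{\rm sf}\,v(t)\le d(t)+\psi_\sigma\big(v_1(t)\big)-D_{\rm sf}-\eta . \tag{27}
$$

Theorem 1, applied to the second controller, gives $W\ge0$ on $[0,t_{\rm f}]$.

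Evaluate (11) and (12) along this motion, and let $\mu\to0$ and $\theta\to1$. Since $a$ and $\dot a$ are bounded on $[0,t_{\rm f}]$, the following limits are uniform:

$$
q\to v,\qquad y\to d,\qquad Q\to d+\psi_\sigma(v_1)-D_{\rm sf},\qquad H\to\delta+W .
$$

By (27) and $0<v<v_{\max}$, the first two constraints in (13) eventually hold. So do (17) and $H\ge\delta/2$. As $|e_0|\le v_{\max}$, the last constraint holds for $\alpha\ge2v_{\max}^2/\delta$.

Now let the second controller be string stable for every cost, and fix $c\in[v^*,v_{\max})$. Approximate $(x-c)_+$ uniformly by continuously differentiable costs whose derivatives converge boundedly to $\mathbf 1_{x>c}$. Theorem 1 and (22) give

$$
\int_0^t\big[(v_1-c)_+-(v-c)_+\big]\ge\big(d(t)-D_{\rm st}-(T-\sigma)c\big)_+ .
$$

So the limit of $H_c$ as $\mu\to0$ is at least $\delta$. The same argument with $(c-x)_+$ covers $c\in(0,v^*)$, and continuity covers the endpoints of $I$. The convergence is uniform in $(t,c)$. Hence $H_c\ge\delta/2$ for small $\mu$, and (16) holds once $\alpha\ge2v_{\max}/\delta$.

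*(b)* Let $w=(v_k-v_1)_{k\in\Phi}$, and let tildes denote deviations from uniform flow. Until a range policy saturates, the motion agrees with that of the linear system

$$
\chi\,\tilde q=n\,\tilde v_1+sL\sum_{k\in\Phi}B_kw_k,\qquad T's\,\tilde z=e_1-e_0 .
$$

Here $s$ is the Laplace variable, and

$$
L=(1+\mu s)^2,\qquad \chi=\xi s^3+s^2+(A+B)s+A\kappa,\qquad n=L\,(Bs+A\kappa).
$$

The polynomial $m=(\chi-n)/s$ has $m(0)=A\kappa T'$. Substituting $\tilde q=e_0+\tilde z$ and $\tilde v_1=e_1+\tilde z$ gives

$$
M_\mu e_0=N_\mu e_1+T'L\sum_{k\in\Phi}B_kw_k,\qquad M_\mu=\frac{T'\chi-m}{s},\quad N_\mu=\frac{T'n-m}{s}. \tag{28}
$$

Both $M_\mu$ and $N_\mu$ are polynomials of degree at most two, with coefficients continuous in $\mu$. At $\mu=0$,

$$
M_0=T\big[\xi s^2+(1-\xi\kappa)s+A+B-\kappa\big],\qquad N_0=T\big[B-\kappa-\xi\kappa s\big],
$$

and direct expansion shows that $|M_0(\mathrm j\omega)|^2-|N_0(\mathrm j\omega)|^2=T^2P(\omega)$.

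From $P(0)>0$ we get $A+B>\kappa+A/2$. At $\omega^2=(A+B-\kappa)/\xi$, the inequality $|M_0|>|N_0|$ gives $(1-\xi\kappa)^2>\xi^2\kappa^2$, that is, $\xi\kappa<1/2$. Hence $M_0$ is Hurwitz. So is $\chi$, because $A+B>A/2>\xi\kappa A$.

The function $N_0/M_0$ is strictly proper and has modulus below one on the imaginary axis, so its $H_\infty$ norm is below one. For small $\mu$, the polynomial $M_\mu$ is therefore a Hurwitz quadratic, and $\theta_0=\|N_\mu/M_\mu\|_{H_\infty}<1$.

Fix $\theta_0<\theta_1<\theta<1$ with $\theta\ge\tau/T$. Each transfer function in (28) is a constant plus a convolution with an $L_2$ kernel. The constant that multiplies $e_1$ has modulus at most $\theta_0$. The Cauchy–Schwarz and Young inequalities thus give a constant $C$ such that

$$
\begin{aligned}
\|e_0\|_t^2&\le\theta_1^2\|e_1\|_t^2+C\|w\|_t^2,\\
e_0(t)^2&\le\theta_1^2e_1(t)^2+C\big(|w(t)|^2+\|e_1\|_t^2+\|w\|_t^2\big).
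\end{aligned}
$$

Take $\nu=C+1$. The first line gives $H\ge(\theta^2-\theta_1^2)(\|e_1\|_t^2+\|w\|_t^2)$. The second line then gives the last constraint in (13) for $\alpha\ge C/(\theta^2-\theta_1^2)$.

Finally, $\tilde D,\tilde v,a,\tilde y,\tilde q$ are outputs of stable proper linear systems driven by the $\tilde v_k$. If $|\tilde v_k|\le\varepsilon$, they are $O(\varepsilon)$ uniformly in time. In uniform flow, neither range policy is saturated. By (25), the first two constraints in (13) are strict there when $3b\mu^2<\Delta$. These facts persist for small $\varepsilon$. ∎

### D. Proof of Theorem 4

We first modify the constraints so that they are feasible at every state. In (19), replace each $\ell_j$ by its projection onto $J_j$. Replace the second constraint in (13) by $q\le\max\{Q_+/T_{\rm sf},z\}$, and use the positive parts of $H$ and $H_c$. Then $q=z$ is always admissible. As in Appendix B, a solution exists, and $H$ (and each $H_c$, if (16) is imposed) stays nonnegative. We show that the modifications have no effect.

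The modified constraints force $g_je_0\ge0$ when $\ell_j$ is below $J_j$, and $g_je_0\le0$ when it is above. We have

$$
\dot\ell_0=\frac{v_1-z}{T'}+g_0e_0,
$$

where $z$ is the projection of $\ell_0$ onto $I$ and $v_1\in I$. By the first fact of Section IV, $\ell_0$ stays in $I$. So $z=\ell_0$.

Differentiation now gives $\dot a=(\zeta-a)/\mu+e_0/\mu^2$ and $\dot\zeta=(\ell_1-\zeta)/\mu+ge_0$. Consequently,

$$
\dot\ell_1=\frac{a_1-\ell_1}{T'}+g_1e_0,\qquad
\dot\ell_2=\frac{\bar a-\ell_2}{\mu}+g_2e_0,\qquad
\dot\ell_3=\frac{\ell_2-\ell_3}{\mu}+g_3e_0,
$$

where

$$
\bar a=\Big(1-\frac{\xi}{T'}\Big)\ell_1+\frac{\xi}{T'}a_1 .
$$

All three variables start at $0\in J$. Since $a_1\in J$, the same argument gives $\ell_1\in J$. Since $\xi\le T'$, the value $\bar a$ is a convex combination of points of $J$. Hence $\ell_2\in J$, and then $\ell_3\in J$. So the projections have no effect.

Substituting $v_1=z+T'\ell_1$ and $\ell_1\ge-b$ into (25), and using (20),

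$$
Q\ge Tz+\Delta-b\big(\tau T'+\tau^2/2+\mu^2\big)\ge T_{\rm sf}\,z .
$$

So the modified safety constraint is the original one.

Along any solution, $u=a+\xi\dot a=\ell_3+\xi e_0/\mu^2\in J$. The acceleration $a_0$ is an average of past inputs, so $a_0\in J$. The proofs of properties 1–4 used only the constraints and the first two conditions in (17), which follow from (20).

In the small-fluctuation case of Theorem 3(b), the quantities $\ell_0-v^*,\ell_1,\ell_2,\ell_3,e_0$ are $O(\varepsilon)$. Since $v^*$ is interior to $I$ and $0$ is interior to $J$, (19) holds for small $\varepsilon$. ∎

### E. Proofs of Corollaries 1 and 2

*Corollary 1.* Apply Theorem 4 successively, starting behind the head vehicle. This gives safety and the limits. Property 4 gives (a) for finite $p$, and $p=\infty$ follows in the limit. For (b), sum (18) over vehicles $i,\dots,N-1$. The speed terms telescope, and the allowances are covered by the terms $(1-\theta_j^2)\|e_{1,j}\|_t^2$. ∎

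*Corollary 2.* All norms are in $L_2[0,\infty)$. By (18), $e_1\in L_2$, and $H\ge0$ gives $\|e_0\|\le\theta\|e_1\|$. Let $F=1/(1+T's)$. Since $z=\ell_0$, we have $T'\dot z=e_1-e_0$, and therefore

$$
(1-F)(v_1-v^*)=e_1-Fe_0 .
$$

The right side has norm at most $(1+\theta)\|e_1\|$. Inserting this into (18),

$$
\|v_0-v^*\|^2\le\|v_1-v^*\|^2-\frac{1-\theta}{1+\theta}\,\big\|(1-F)(v_1-v^*)\big\|^2 .
$$

Plancherel's theorem and (21) finish the proof. ∎
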